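# A short proof of the adaptivity of needlet thresholding in the random coefficients binary choice model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gautier and Le Pennec bounded the risk of a needlet estimator, with data-driven thresholds, of the density of the random coefficients in a binary choice model. We give a short proof of their theorem, for the same estimator and under the same assumptions. The design density is known and bounded from below on a hemisphere of $\mathbb S^{d-1}$. The unknown density satisfies the usual identifying restriction, and its odd part lies in a ball of $B^s_{r,q}$ with $s>(d-1)/r$. One event and one interpolation inequality handle every power of every $\mathrm L^p$ loss, $1\le p\le\infty$, if the threshold constant is at least half that power. The extra logarithmic factor of the original bound disappears, except on the boundary between the dense and sparse zones. We also prove lower bounds within the identified class. If the design density is also bounded and the ball is large enough, they show that the estimator has the exact minimax rate in the sparse zone and in sup-norm.

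**Key Words:** Discrete choice, random coefficients, hemispherical transform, needlets, data-driven thresholds, minimax rates.

**AMS Subject Classifications.** Primary 62G07; secondary 42C15, 62C20, 62G20.

## 1 Introduction

In a binary choice model an agent picks the better of two options. The econometrician records the choice and the characteristics on which it was based. Making the coefficients of these characteristics random lets tastes differ across agents. The law of the coefficients is then the object of interest, and it is left nonparametric in [9, 12].

After normalization, one observes $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
$$Y=\operatorname{sign}\langle X,\beta\rangle .$$
The vector $X$ and the unobserved vector $\beta$ are independent and lie on the unit sphere $\mathbb S^{d-1}$, $d\ge2$. They have densities $f_X$ and $f_\beta$ with respect to the surface measure $\sigma$. Because the model has an intercept, $X$ lies in $H^+=\{x:x_1\ge0\}$. Recovering $f_\beta$ means inverting the hemispherical transform $\mathcal H$, since
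$$\mathbb P(Y=1\mid X=x)=\int_{\langle x,y\rangle>0}f_\beta(y)\,d\sigma(y)=:\mathcal Hf_\beta(x).$$

A linear estimator whose tuning depends on the smoothness is studied in [9]. Gautier and Le Pennec [10, 11] threshold needlet coefficients instead. Their main result, Theorem 9 in both versions, shows that this estimator adapts over Besov ellipsoids when $f_X$ is known and bounded from below. The proof, about twenty pages in [11], goes through oracle-type inequalities. It uses auxiliary thresholds, a four-term decomposition of the error, moment and maximal inequalities, and separate arguments for $p<\infty$ and $p=\infty$.

Our aim is to prove this result without those tools. The proof rests on three observations.

1. The thresholds dominate all the estimation errors on a single event. This event is so likely that a trivial deterministic bound suffices on its complement.
2. On this event, the error on each coefficient is at most a constant times the true coefficient, and at most a constant times the noise level.
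3. Hölder's inequality and a geometric series turn these two bounds into the rate, for every $p$.

The last two ideas are classical. They are the optimal recovery argument of [7, 8] for Gaussian noise; see [6] for a related treatment of other noises, and [5] for interpolation inequalities in inverse problems. Thresholds based on empirical variances appear in [13, 16]. Our concentration step is a variant of the empirical Bernstein bounds of [1, 14], which we derive directly. What we add is that the thresholds of [10] leave enough room for the first observation to hold over the whole range of threshold constants allowed there, and even a larger one.

The upper bound is Theorem 2, and Corollary 3 recovers the statement of [10]. Both are proved in Section 6, and their proofs do not use the lower bounds of Sections 3 and 5. No result of [9, 10, 11] is used. We do not revisit the oracle-type inequalities of [10] or its extension to an estimated design density.

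## 2 Preliminaries

Throughout, $1\le p,q,r\le\infty$, $s>0$, $z\ge1$, and
$$D=d-1,\qquad \nu=d/2,\qquad \kappa=\nu+D/2=D+1/2 .$$
We write $x\lesssim y$ if $x\le Cy$, and $x\simeq y$ if also $y\lesssim x$. The constant may depend on the fixed parameters and on the needlet system. It never depends on $n$, the level $j$, $f_X$, $f_\beta$ or the Besov radius $M$. The odd part of $f$ is $f^-(x)=(f(x)-f(-x))/2$, and $t_+=\max(t,0)$.

### 2.1 Harmonic analysis and the hemispherical transform

Let $L_k(x,y)$ be the kernel of the projector onto spherical harmonics of degree $k$. It has the parity of $k$ in each variable. For $k\ge1$ (see [4]),
$$|L_k(\xi,x)|\le L_k(\xi,\xi)=\|L_k(\xi,\cdot)\|_2^2\simeq k^{D-1}.\tag{1}$$
For odd $k$, $\mathcal H$ multiplies the harmonics of degree $k$ by
$$\lambda_k=(-1)^{(k-1)/2}\pi^{(d-2)/2}\frac{\Gamma(k/2)}{\Gamma((k+d)/2)},\qquad\text{so that}\quad|\lambda_k|\simeq k^{-\nu};\tag{2}$$
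see [17].

### 2.2 Needlets and Besov spaces

We use the needlets of [15]. The window $b\ge0$ is smooth, supported in $[1/2,2]$, positive on $[3/5,5/3]$, and satisfies $\sum_{j\ge0}b^2(t/2^j)=1$ for $t\ge1$. For $j\ge1$, let $\Xi_j$ and $\omega(j,\xi)^2$ be the nodes and weights of the quadrature formula of [15, Corollary 2.9], exact up to degree $2^{j+1}$. The nodes are at mutual distances $\gtrsim2^{-j}$, so $|\Xi_j|\lesssim2^{jD}$, and $\omega(j,\xi)\simeq2^{-jD/2}$. Set
$$\psi_{j,\xi}=\omega(j,\xi)\sum_k b(k/2^{j-1})L_k(\xi,\cdot).$$
Level $0$ consists of the constant $\sigma(\mathbb S^{d-1})^{-1/2}$, which is orthogonal to odd functions.

By [15], every $f\in\mathrm L^1$ is the sum in $\mathrm L^1$ of the series $\sum_j\sum_\xi\langle f,\psi_{j,\xi}\rangle\psi_{j,\xi}$, and
$$|\psi_{j,\xi}(x)|\lesssim2^{jD/2}(1+2^j|x-\xi|)^{-d}.$$
For $u\in\mathbb R^{\Xi_j}$ put $[u]_p=2^{jD(1/2-1/p)}\|u\|_{\ell^p}$. Then
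$$\Big\|\sum_\xi u_\xi\psi_{j,\xi}\Big\|_p\lesssim[u]_p.\tag{3}$$
We recall the argument of [2]. Localization and the separation of the nodes give $\|\psi_{j,\xi}\|_1\lesssim2^{-jD/2}$ and $\sum_\xi|\psi_{j,\xi}|\lesssim2^{jD/2}$. The second bound settles $p=\infty$. For $p<\infty$, integrate the Hölder inequality
$$\Big|\sum_\xi u_\xi\psi_{j,\xi}\Big|^p\le\Big(\sum_\xi|\psi_{j,\xi}|\Big)^{p-1}\sum_\xi|u_\xi|^p|\psi_{j,\xi}|.$$

Let $\theta=r/p$ if $r<p$, and $\theta=1$ otherwise. Up to the factor $2^{jD/2}$, $[\cdot]_p$ is the $\mathrm L^p$ norm for the measure that gives mass $2^{-jD}$ to each node. This measure has bounded total mass, so
$$[u]_p\lesssim[u]_\infty,\qquad[u]_p\lesssim[u]_r^\theta[u]_\infty^{1-\theta},\qquad[u]_\infty\le2^{jD/r}[u]_r.\tag{4}$$

The Besov norm is
$$\|f\|_{B^s_{r,q}}=\Big\|\big(2^{js}\big[(\langle f,\psi_{j,\xi}\rangle)_\xi\big]_r\big)_{j\ge0}\Big\|_{\ell^q}.$$
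It is equivalent to $\|f\|_r+\|(2^{js}E_{2^j}(f)_r)_j\|_{\ell^q}$, where $E_k(f)_r$ is the $\mathrm L^r$ distance from $f$ to the polynomials of degree at most $k$; see [15]. In particular $\|f^-\|_{B^s_{r,q}}\lesssim\|f\|_{B^s_{r,q}}$.

The rates involve the exponents
$$s'=s-(1-\theta)\frac Dr,\qquad\alpha=\theta s-(1-\theta)\kappa,\qquad\mu_{\rm d}=\frac s{s+\kappa},\qquad\mu_{\rm s}=\frac{s'}{s+\kappa-D/r}.$$
The *dense zone* is $\alpha\ge0$, and there we set $\mu=\mu_{\rm d}$. The *sparse zone* is $\alpha<0$, and there we set $\mu=\mu_{\rm s}$. The *boundary* is $\alpha=0$. For $p<\infty$, the condition $\alpha\ge0$ reads $s\ge p\kappa(1/r-1/p)$. For $p=\infty$, we always have $\alpha\neq0$ and $\mu=(s-D/r)/(s+\kappa-D/r)$. These are the zones and exponents of [10].

### 2.3 Identification

The data determine only $f_\beta^-$. As in [11], we assume that
$$f_\beta(x)f_\beta(-x)=0\quad\text{for almost every }x.\tag{5}$$
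This holds when $f_\beta$ is supported in a hemisphere, as is assumed in [10]. Under (5), $f_\beta=2(f_\beta^-)_+$ and $\|f_\beta^-\|_1=1$.

Let $\mathcal F(M)$ be the set of densities that satisfy (5) and $\|f_\beta^-\|_{B^s_{r,q}}\le M$. In [11] the Besov constraint is placed on $f_\beta$ itself. That class is contained in $\mathcal F(CM)$.

## 3 Lower bounds

The hypotheses used for the lower bounds in [10] are perturbations of the uniform density, so they violate (5). The following local version applies to the identified class as well.

**Theorem 1.** *Assume that $A=\|f_X\|_\infty<\infty$. Let $f_0$ be a continuous density and $\varrho>0$. Let $\mathcal V$ be the set of densities $f$ that vanish wherever $f_0$ does and satisfy $\|f-f_0\|_{B^s_{r,q}}\le\varrho$. Put $\mathcal R_n=\inf_{\hat f}\sup_{f_\beta\in\mathcal V}\mathbb E\|\hat f-f_\beta\|_p^z$. For $n$ large enough, with constants that may depend on $f_0$ and $\varrho$:*

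*(i) $\mathcal R_n\gtrsim(nA)^{-z\mu_{\rm d}/2}$;*

*(ii) if $r\le p$ and $s>D/r$, then $\mathcal R_n\gtrsim\big(\log(nA)/(nA)\big)^{z\mu_{\rm s}/2}$.*

A uniform $f_0$ gives the bounds of [10, Theorem 7], for any radius larger than the norm of $f_0$. If instead $f_0\in\mathcal F(M')$ with $M'<M$, then $\mathcal V\subset\mathcal F(M)$ for small $\varrho$.

## 4 The thresholded estimator when $f_X$ is known and bounded from below

### 4.1 Data-driven thresholds

Assume that $B=\|1/f_X\|_{\mathrm L^\infty(H^+)}<\infty$. Since $f_X$ integrates to one, $B\ge\sigma(H^+)\gtrsim1$. For $n\ge2$ let
$$t_n=\sqrt{\log n/n},\qquad\varepsilon=B^{1/2}t_n.$$
The coefficient $\beta_{j,\xi}=\langle f_\beta^-,\psi_{j,\xi}\rangle$ is estimated by $\widehat\beta_{j,\xi}=n^{-1}\sum_iG_{j,\xi}(X_i,Y_i)$, where
$$G_{j,\xi}(x,y)=\frac{y\,g_{j,\xi}(x)}{f_X(x)},\qquad g_{j,\xi}=\omega(j,\xi)\sum_{k\text{ odd}}\frac{b(k/2^{j-1})}{\lambda_k}L_k(\xi,\cdot).$$
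Let $\widehat\sigma_{j,\xi}^2=(n-1)^{-1}\sum_i(G_{j,\xi}(X_i,Y_i)-\widehat\beta_{j,\xi})^2$ be the sample variance. The thresholds and the estimator of [10] are
$$T_{j,\xi}=2\sqrt{2\gamma}\,t_n\widehat\sigma_{j,\xi}+\frac{28}3M_{j,\xi}\frac{\gamma\log n}{n-1},$$
$$\widehat{f_\beta}=2\Big(\sum_{j=1}^J\sum_{\xi\in\Xi_j}\widehat\beta_{j,\xi}\mathbf 1_{|\widehat\beta_{j,\xi}|>T_{j,\xi}}\,\psi_{j,\xi}\Big)_+.$$
The integer $J\ge0$ and the deterministic numbers $M_{j,\xi}$ satisfy, for a fixed constant $c_0$,
$$c_0^{-1}\le2^{J\kappa}\varepsilon\le c_0,\qquad\|G_{j,\xi}-\beta_{j,\xi}\|_\infty\le M_{j,\xi}\le c_0B2^{j\kappa}.\tag{6}$$
By Lemma 4 below, one can take $M_{j,\xi}=2\|G_{j,\xi}\|_\infty$ or a large multiple of $B2^{j\kappa}$. The lower bound on $J$ is implicit in [10] and explicit in [11]. The estimator does not depend on $s$, $r$, $q$ or $M$.

### 4.2 Adaptation over Besov ellipsoids

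**Theorem 2.** *Assume (6), $s>D/r$ and $\gamma\ge z/2$. For all $1\le p\le\infty$, $M>0$ and $n\ge2$,*
$$\sup_{f_\beta\in\mathcal F(M)}\Big(\mathbb E\|\widehat{f_\beta}-f_\beta\|_p^z\Big)^{1/z}\lesssim\ell_nM^{1-\mu}\varepsilon^\mu+M\varepsilon^{s'/\kappa}+\varepsilon,\tag{7}$$
*where $\ell_n=(\log n)^{1-r/(pq)}$ on the boundary and $\ell_n=1$ elsewhere.*

For fixed $M$ and $B$, the last two terms are of smaller order than the first; see Section 6.5. Suppose also that $f_X$ is bounded and that $\mathcal F(M')$ is nonempty for some $M'<M$. Elements of $\mathcal F(M')$ are continuous because $s>D/r$, so Theorem 1 applies. It shows that the rate in (7) is exactly minimax in the sparse zone and for $p=\infty$, and minimax up to a logarithmic factor otherwise.

**Corollary 3** (Theorem 9 of [10, 11]). *Assume (6) and $s>D/r$. There are constants $\tilde c$, independent of $M$, $B$ and $n$, such that the following bounds hold for $f_\beta\in\mathcal F(M)$ and $n\ge n_0(M,B)$.*

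*(i) If $z>1$ and $\gamma\ge z/2$, then*
$$\mathbb E\|\widehat{f_\beta}-f_\beta\|_\infty^z\le\tilde c\,(\log n)^{z-1}M^r(Bt_n)^{\mu z}.$$

*(ii) If $z=p<\infty$, $\gamma\ge p/2$, and $q\le r$ on the boundary, then*
$$\mathbb E\|\widehat{f_\beta}-f_\beta\|_p^p\le\tilde c\,(\log n)^{p-1}M^\varpi(Bt_n)^{\mu p}.$$
*Here $\varpi=r$ in the dense zone, and $\varpi\ge p(\kappa-D/p)/(s+\kappa-D/r)$ is arbitrary in the sparse zone.*

*Both bounds hold for every $n\ge2$ if $\tilde c$ may depend on $M$. When $r=\infty$, read $M^z$ for $M^r$.*

In [10], (i) requires $\gamma>z/2+1$ and (ii) requires $\gamma>p/2$. The range of $n$ is not specified there. Remark 8 shows that these powers of $M$ cannot in general hold uniformly in both $M$ and $n$, so a qualification of the above kind is necessary.

## 5 Proof of Theorem 1

We use the standard reduction to local bumps [18]. The ill-posedness is read off the geometry of $\mathcal H$.

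### 5.1 The hypotheses

Write $C(\xi,h)=\{x\in\mathbb S^{d-1}:|x-\xi|<h\}$. Choose $e$, $\eta<1/3$ and $c_1>0$ such that $f_0\ge2c_1$ on $C(e,3\eta)$. For $h\le\eta$, take $N\simeq h^{-D}$ points $\xi_i\in C(e,\eta)$ at mutual distances at least $2h$, and unit vectors $v_i\perp\xi_i$. Let $0\le\phi\le1$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set
$$w_i(x)=h^{-1}\langle x,v_i\rangle\,\phi(|x-\xi_i|/h).$$
The $w_i$ vanish outside the disjoint caps $C(\xi_i,h)$ and have integral zero by symmetry. They satisfy $|w_i|\le1$ and $\|w_i\|_p\simeq h^{D/p}$.

For $0<\delta\le c_1$ and $I\subset\{1,\dots,N\}$, the function $f_I=f_0+\delta\sum_{i\in I}w_i$ is a density. It vanishes where $f_0$ does, and $f_I\ge c_1$ on $C(e,3\eta)$. Let $P_I$ be the corresponding law of the sample.

Let $\Delta$ be the Laplace–Beltrami operator and fix an integer $l>s/2$. We have $|\Delta^lw_i|\lesssim h^{-2l}$. Jackson's inequality $E_k(u)_r\lesssim k^{-2l}\|\Delta^lu\|_r$ (see [4]) then gives
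$$E_{2^j}(f_I-f_0)_r\lesssim\delta(|I|h^D)^{1/r}\min\big(1,(2^jh)^{-2l}\big).$$
Hence
$$\|f_I-f_0\|_{B^s_{r,q}}\lesssim\delta h^{-s}(|I|h^D)^{1/r}.\tag{8}$$

Suppose that $\mathcal Hw_i(x)\ne0$. Since $w_i$ has integral zero, the hyperplane $x^\perp$ meets $C(\xi_i,h)$ at some point $y$. This has two consequences.

- We have $|\langle x,\xi_i\rangle|<h$, which confines $x$ to a band of measure $\lesssim h$.
- The hyperplane $x^\perp$ halves $C(y,\eta)\subset C(e,3\eta)$. Thus $\mathcal Hf_I(x)\gtrsim1$ and $1-\mathcal Hf_I(x)\gtrsim1$ for every $I$.

Moreover $|\mathcal Hw_i|\le\|w_i\|_1\lesssim h^D$. The Kullback–Leibler divergence between Bernoulli laws with parameters $t$ and $t'$ is at most $(t-t')^2/(t'(1-t'))$. So, if $I$ and $I'$ differ by one element,
$$K(P_I,P_{I'})\lesssim nA\delta^2h^{2D+1}=nA\delta^2h^{2\kappa}.\tag{9}$$
Since $A\ge1/\sigma(H^+)$, both choices of $h$ below are at most $\eta$ for large $n$.

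### 5.2 The dense bound

Take $h=(nA)^{-1/(2s+2\kappa)}$ and $\delta=ch^s$ with $c$ small. By (8) and (9), all the $f_I$ lie in $\mathcal V$, and neighbouring hypotheses have divergence at most $1/2$. Assouad's lemma [18, Theorem 2.12] gives $\max_I\mathbb E_I|\hat I\triangle I|\ge N/4$ for every estimator $\hat I$ of $I$.

Given $\hat f$, put $i$ in $\hat I$ when $\hat f$ is closer to $f_0+\delta w_i$ than to $f_0$ in $\mathrm L^1(C(\xi_i,h))$. Then $\|\hat f-f_I\|_1\gtrsim\delta h^D|\hat I\triangle I|$, so $\max_I\mathbb E_I\|\hat f-f_I\|_1\gtrsim\delta$. The inequalities of Hölder and Jensen give (i).

### 5.3 The sparse bound

Take $h=(\log(nA)/(nA))^{1/(2s+2\kappa-2D/r)}$ and $\delta=ch^{s-D/r}$. For small $c$ and large $n$, (8) and (9) give $f_{\{i\}}\in\mathcal V$ and $K(P_{\{i\}},P_\emptyset)\le\frac14\log N$, with $N\ge16$. By Fano's lemma, any test between these $N$ hypotheses errs under one of them with probability at least
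$$1-\frac{\frac14\log N+\log2}{\log N}\ge\frac12.$$
Their mutual $\mathrm L^p$ distances are $\gtrsim\delta h^{D/p}=ch^{s'}$. This gives (ii). □

## 6 Proof of Theorem 2

### 6.1 The empirical coefficients

**Lemma 4.** *We have $\mathbb EG_{j,\xi}(X,Y)=\beta_{j,\xi}$, $\mathbb EG_{j,\xi}(X,Y)^2\lesssim B2^{2j\nu}$ and $\|G_{j,\xi}\|_\infty\lesssim B2^{j\kappa}$.*

**Proof.** The function $g=g_{j,\xi}$ is odd, and $\mathcal Hg=\psi_{j,\xi}^-$. Hence $x\mapsto\operatorname{sign}\langle x,\beta\rangle g(x)$ is even, and it has the same integral over every hemisphere. Therefore
$$\mathbb E[G_{j,\xi}(X,Y)\mid\beta]=\int_{H^+}\operatorname{sign}\langle x,\beta\rangle g(x)\,d\sigma(x)=\mathcal Hg(\beta)=\psi_{j,\xi}^-(\beta).$$
The mean is thus $\langle f_\beta,\psi_{j,\xi}^-\rangle=\beta_{j,\xi}$. By (1) and (2),
$$\|g\|_2^2\lesssim2^{-jD}\sum_{k\le2^j}k^{2\nu+D-1}\lesssim2^{2j\nu},\qquad\|g\|_\infty\lesssim2^{-jD/2}\sum_{k\le2^j}k^{\nu+D-1}\lesssim2^{j\kappa}.$$
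Finally, $\mathbb EG_{j,\xi}^2\le B\|g\|_2^2$ and $\|G_{j,\xi}\|_\infty\le B\|g\|_\infty$. □

### 6.2 One event

We use Bernstein's inequality in the following form [3, Theorem 2.10]. Let $Z_1,\dots,Z_n$ be i.i.d. and square integrable, with $Z_i\le\tau$ for some $\tau\ge0$. For $a>0$, with probability at least $1-e^{-na^2/2}$,
$$\frac1n\sum_iZ_i-\mathbb EZ_1\le a\sqrt{\mathbb EZ_1^2}+\frac{a^2\tau}6.\tag{10}$$

**Lemma 5.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim2^{JD}n^{-7\gamma/2}$ on which, for all $1\le j\le J$ and $\xi\in\Xi_j$,*
$$|\widehat\beta_{j,\xi}-\beta_{j,\xi}|\le\tfrac{19}{20}T_{j,\xi}\qquad\text{and}\qquad T_{j,\xi}\lesssim\varepsilon2^{j\nu}.$$

**Proof.** Let $a=\sqrt{7\gamma}\,t_n$. We may assume $a\le1/100$. Otherwise $n$ is bounded in terms of $\gamma$, and $\Omega=\emptyset$ will do.

Fix $(j,\xi)$ and drop it from the notation. Put $W_i=G(X_i,Y_i)-\beta_{j,\xi}$, $v^2=\mathbb EW_1^2$ and $m=M_{j,\xi}$. Let $\overline W$ and $V$ be the averages of the $W_i$ and of the $W_i^2$. Then
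$$V=\tfrac{n-1}n\widehat\sigma^2+\overline W^2,\qquad T\ge\sqrt{8/7}\,a\widehat\sigma+\tfrac43a^2m.$$
Apply (10) to $W_i$, $-W_i$, $W_i^2$ and $-W_i^2$, with $\tau=m,m,m^2,0$ respectively, and use $\mathbb EW_1^4\le m^2v^2$. Outside an event of probability at most $4n^{-7\gamma/2}$,
$$|\overline W|\le av+\tfrac16a^2m,\qquad v^2-amv\le V\le v^2+amv+\tfrac16a^2m^2.$$
The bounds on $V$ imply $|\sqrt V-v|\le am$. Thus $v\le\widehat\sigma+|\overline W|+am$, and substituting in the bound on $\overline W$ gives
$$(1-a)|\overline W|\le a\widehat\sigma+\tfrac76a^2m\le\sqrt{7/8}\;T.$$
Since $\sqrt{7/8}/0.99<19/20$, the first claim follows.

Next, $\widehat\sigma\le\sqrt{2V}\le\sqrt2(v+am)$. Lemma 4 and (6) give
$$T\lesssim av+a^2m\lesssim\varepsilon2^{j\nu}(1+\varepsilon2^{jD/2})\lesssim\varepsilon2^{j\nu}.$$
Take a union bound over the $\lesssim2^{JD}$ pairs $(j,\xi)$. □

### 6.3 An interpolation inequality

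**Lemma 6.** *Let $s>D/r$. For $1\le j\le J$, let $u_j\in\mathbb R^{\Xi_j}$ and $\delta_j=2^{js}[u_j]_r$. If $[u_j]_\infty\le\varepsilon2^{j\kappa}$ for all $j$ and $\|(\delta_j)\|_{\ell^q}\le M$, then*
$$\sum_{j=1}^J[u_j]_p\lesssim\ell_nM^{1-\mu}\varepsilon^\mu.$$

**Proof.** By (4),
$$[u_j]_p\lesssim\min\big\{\varepsilon2^{j\kappa},\ \ \delta_j^\theta\varepsilon^{1-\theta}2^{-j\alpha},\ \ M2^{-js'}\big\},\tag{11}$$
and $\delta_j\le M$. The sum over $j$ of the minimum of an increasing and a decreasing geometric sequence is at most a constant times their common value at the real $j$ where they cross.

If $\alpha>0$, use the first two terms of (11), with $M$ in place of $\delta_j$. They cross at $2^{j(s+\kappa)}=M/\varepsilon$, where they equal $M^{1-\mu_{\rm d}}\varepsilon^{\mu_{\rm d}}$.

If $\alpha<0$, use the last two terms. They cross at $2^{j(s+\kappa-D/r)}=M/\varepsilon$, where they equal $M^{1-\mu_{\rm s}}\varepsilon^{\mu_{\rm s}}$.

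If $\alpha=0$, then $\theta=r/p=1-\mu_{\rm d}$. Use the middle term and Hölder's inequality, $\sum_j\delta_j^\theta\le J^{1-\theta/q}M^\theta$. By (6), $J\lesssim\log n$. □

### 6.4 The risk

Let $e_{j,\xi}=\widehat\beta_{j,\xi}\mathbf 1_{|\widehat\beta_{j,\xi}|>T_{j,\xi}}-\beta_{j,\xi}$, and write $e_j$ and $\beta_j$ for the vectors at level $j$. We have $f_\beta=2(f_\beta^-)_+$, and $t\mapsto t_+$ is $1$-Lipschitz. So (3) gives
$$\|\widehat{f_\beta}-f_\beta\|_p\lesssim\sum_{j\le J}[e_j]_p+\sum_{j>J}[\beta_j]_p.$$
By (4), $[\beta_j]_p\lesssim M2^{-js'}$. The second sum is therefore $\lesssim M2^{-Js'}\lesssim M\varepsilon^{s'/\kappa}$.

*On $\Omega$.* If a coefficient is discarded, then $|e_{j,\xi}|=|\beta_{j,\xi}|\le2T_{j,\xi}$. If it is kept, then $|\beta_{j,\xi}|\ge T_{j,\xi}/20$ and $|e_{j,\xi}|\le\frac{19}{20}T_{j,\xi}$. In both cases,
$$|e_{j,\xi}|\le\min\big(19|\beta_{j,\xi}|,\,2T_{j,\xi}\big).\tag{12}$$
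Hence $[e_j]_r\le19[\beta_j]_r$ and $[e_j]_\infty\lesssim\varepsilon2^{j\kappa}$. Lemma 6, applied to a constant multiple of $(e_j)$, gives
$$\sum_{j\le J}[e_j]_p\lesssim\ell_nM^{1-\mu}\varepsilon^\mu.$$

*On $\Omega^c$.* We always have $|e_{j,\xi}|\le2\|G_{j,\xi}\|_\infty\lesssim B2^{j\kappa}$. Using $D\le\kappa$, (6) and $1/n\lesssim\varepsilon^2/B$, we get
$$\sum_{j\le J}[e_j]_p\lesssim B2^{J(\kappa+D/2)}\lesssim B\varepsilon^{-3/2},\qquad\mathbb P(\Omega^c)\lesssim\varepsilon^{-1}(\varepsilon^2/B)^{7\gamma/2}.$$
Therefore
$$\mathbb E\Big[\Big(\sum_{j\le J}[e_j]_p\Big)^z\mathbf 1_{\Omega^c}\Big]\lesssim B^{z-7\gamma/2}\,\varepsilon^{7\gamma-1-3z/2}\lesssim\varepsilon^z.$$
The last step uses $B\gtrsim1$, $\varepsilon\le c_0$ and $\gamma\ge z/2$, which gives $7\gamma/2\ge z$ and $7\gamma-1-3z/2\ge2z-1\ge z$. Adding the three contributions proves (7). □

### 6.5 Proof of Corollary 3

We first check that $s'/\kappa>\mu$. In the sparse zone this follows from $s>D/r$. In the dense zone $\theta\ge\kappa/(s+\kappa)$, so $s'\ge\theta s\ge\kappa\mu$. The first of these two inequalities is strict if $\theta<1$, and the second is strict if $\theta=1$.

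Since also $\mu<1$, the first term dominates in (7) for $n\ge n_0(M,B)$. It dominates for all $n$ up to a constant depending on $M$. Moreover $\varepsilon\lesssim Bt_n$.

In (i), $\ell_n=1$, and $(\log n)^{z-1}$ absorbs any fixed power of $M$ for large $n$.

In (ii), $\ell_n^p\lesssim(\log n)^{p-1}$ because $q\le r$ on the boundary. The exponent $(1-\mu)p$ of $M$ is at most $\theta p\le r$ in the dense zone. It equals $p(\kappa-D/p)/(s+\kappa-D/r)$ in the sparse zone. It can be increased, because (3) and (4) give $1=\|f_\beta^-\|_1\lesssim M$. □

### 6.6 Two remarks

**Remark 7.** In [10], the bound on $\|G_{j,\xi}\|_\infty$ is deduced from Proposition 4 there, namely $\|\mathcal H^{-1}P\|_\infty\lesssim K^\nu\|P\|_\infty$ for odd polynomials $P$ of degree at most $K$. That inequality fails for $d\ge3$. For $P=\mathcal H\psi_{j,\xi}^-$ and large $j$, we have $\|P\|_\infty\le\|\psi_{j,\xi}\|_1\lesssim2^{-jD/2}$, whereas (1) gives $\psi_{j,\xi}^-(\xi)\gtrsim2^{jD/2}$. The ratio is $\gtrsim2^{jD}$, and $D>\nu$. Lemma 4 obtains the required bound without it.

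**Remark 8.** The term $M\varepsilon^{s'/\kappa}$ cannot be removed from (7). Suppose that $\alpha\le0$, fix $f_X$, and let $n\to\infty$. Take $h=\eta2^{-J}$ and $f_\beta$ proportional to $\phi(|x-\xi|/h)$, with $\phi$ as in Section 5.1. As in (8), $f_\beta\in\mathcal F(M)$ with $M\simeq h^{-s-D+D/r}$.

We have $|\beta_{j,\xi}|\lesssim2^{jD/2}$, so (12) and (3) give $\|\widehat{f_\beta}\|_\infty\lesssim2^{JD}$ on $\Omega$, an event whose probability tends to one. For a small fixed $\eta$, this is less than half the value of $f_\beta$ on $C(\xi,h/2)$. Thus, on $\Omega$,
$$\|\widehat{f_\beta}-f_\beta\|_p\gtrsim h^{-D(1-1/p)}\simeq M\varepsilon^{s'/\kappa}\simeq h^{-D\mu}M^{1-\mu}\varepsilon^\mu.$$
The factor $h^{-D\mu}$ exceeds every power of $\log n$. With $\tilde c$ independent of $M$ and no restriction on $n$, the bound in Corollary 3(ii) would therefore fail on the boundary, and in the sparse zone for $\varpi$ near its lower limit. The bound in (i) would fail for $r<\infty$ and large $z$.

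## References

[1] Audibert, J.-Y., Munos, R. and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.* **410** 1876–1902.

[2] Baldi, P., Kerkyacharian, G., Marinucci, D. and Picard, D. (2009). Adaptive density estimation for directional data using needlets. *Ann. Statist.* **37** 3362–3395.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[4] Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer, New York.

[5] del Álamo, M. and Munk, A. (2019). Total variation multiscale estimators for linear inverse problems. arXiv:1905.08515.

[6] Delyon, B. and Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

[7] Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41** 613–627.

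[8] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B* **57** 301–369.

[9] Gautier, E. and Kitamura, Y. (2009). Nonparametric estimation in random coefficients binary choice models. arXiv:0907.2451.

[10] Gautier, E. and Le Pennec, E. (2011). Adaptive estimation in the nonparametric random coefficients binary choice model by needlet thresholding. CREST working paper 2011-20.

[11] Gautier, E. and Le Pennec, E. (2017). Revised version of [10], November 2017. arXiv:1106.3503.

[12] Ichimura, H. and Thompson, T. S. (1998). Maximum likelihood estimation of a binary choice model with random coefficients of unknown distribution. *J. Econometrics* **86** 269–295.

[13] Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* **10** 187–220.

[14] Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT 2009.* arXiv:0907.3740.

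[15] Narcowich, F., Petrushev, P. and Ward, J. (2006). Decomposition of Besov and Triebel–Lizorkin spaces on the sphere. *J. Funct. Anal.* **238** 530–564.

[16] Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2009). Adaptive density estimation: a curse of support? arXiv:0907.1794.

[17] Rubin, B. (1999). Inversion and characterization of the hemispherical transform. *J. Anal. Math.* **77** 105–128.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
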